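# Stable equilibria in Gaussian balanced networks: a stretched exponential law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a large disordered system can come to rest is a basic question in physics and biology. Random neuronal networks with balanced excitation and inhibition have been predicted to reach a synchronized stationary state when the leading eigenvalue of their connectivity is real. We ask how likely the full nonlinear network is to have any stable equilibrium. We consider $n$ neurons with supercritical, row-balanced Gaussian disorder and a delocalized rank-one structure of strength $\mu$. For $n^{-1/2+\eta}\le\mu\ll n^{1/4}(\log n)^{-3/4}$, with $\eta>0$ fixed, we prove that this probability is $\exp[-(c_*+o(1))(n/\mu^4)^{1/3}]$, where $c_*$ is explicit. We also find the mean and variance of the activity in these rare states. For larger, polynomially bounded $\mu$, the probability is at least an inverse power of $n$.

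## 1. Introduction

Structure and disorder compete in shaping the activity of neuronal networks. A standard model of this competition is
$$\dot x=-x+JS(x),\qquad J=\mu\,\mathbf 1m^t+\sigma\xi,\qquad x\in\mathbb R^n. \tag{1}$$
The sigmoid $S$ acts coordinatewise and $\mathbf 1=(1,\dots,1)^t$. The unit vector $m$ has zero sum and distinguishes excitatory from inhibitory cells. The random matrix $\xi$ is balanced: $\xi\mathbf 1=0$.

Without structure, such networks are predicted to become chaotic at $\sigma=1$ [1]. Under balance, the spectrum of $J$ does not depend on $\mu$ [2, 3]. Nevertheless, García del Molino, Pakdaman, Touboul and Wainrib [4] found that a large $\mu$ synchronizes the neurons. In their reduced model, the rightmost eigenvalue of $\xi$, called the *stability exponent*, decides the outcome. A real exponent gives stable stationary states and a complex one gives oscillations. The probability of a real exponent was later studied with this application in mind [5]. Landau and Sompolinsky [6] described how the mean activity tunes the network to marginal stability. Hayakawa and Fukai [7] argued from mean-field theory that the regular states are finite-size effects.

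These works leave a quantitative question open. How likely is (1) to have a stable equilibrium, and how strong must the structure be for this probability to resist the growth of $n$?

Equilibria of random networks have been counted with the Kac–Rice formula at the exponential scale [8–10]. For independent weights, Touboul [11] recently obtained the growth rate of their mean number rigorously, with determinant estimates accurate to a factor $e^{O(n^{2/3})}$. Stable equilibria have been counted at the exponential scale for isotropic fields [12], and by replicas for neuronal networks [13]. That scale is too coarse here. We show that for fixed $\mu>0$ and Gaussian disorder with $\sigma>1$, the logarithm of the probability is of order $n^{1/3}$, and we compute its leading term.

## 2. MAIN RESULTS

We fix $\sigma>1$ and $0<\eta<1/2$, and assume the following throughout.

- $S$ is odd, smooth and bounded, with bounded derivatives of all orders. Also $S'(0)=1$ and $S''<0$ on $(0,\infty)$.
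- $\xi=GP/\sqrt n$, where $G$ has independent standard Gaussian entries and $P=I-\mathbf 1\mathbf 1^t/n$.
- $m$ is deterministic, $|m|=1$, $\sum_i m_i=0$ and $\max_i|m_i|\le n^{-1/2}\log n$. An example is $m_i=\pm1/\sqrt n$.
- $n^{-1/2+\eta}\le\mu\le n^{1/\eta}$. In particular, any fixed $\mu>0$ is allowed.

An equilibrium is *stable* if its Jacobian has no eigenvalue with positive real part. Let $p_n$ be the probability that (1) has a stable equilibrium. The equilibria we construct have all their eigenvalues in the open left half-plane, so the results also hold for Lyapunov or asymptotic stability.

Put $\Phi=\sigma S$. Define $z_*>0$ by $\Phi'(z_*)=1$, and set $b=\Phi''(z_*)<0$ and $\kappa=b^2/4$. The function
$$\mathcal I(w)=\kappa^2w^2+\frac{\sigma^2z_*^2}{2w},\qquad w>0,$$
has a unique minimizer $w_*$ and minimum $c_*$, given by
$$w_*=\Big(\frac{4\sigma^2z_*^2}{b^4}\Big)^{1/3},\qquad c_*=3\Big(\frac{\sigma z_*|b|}{4}\Big)^{4/3}.$$
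For $S=\tanh$ we have $\cosh^2z_*=\sigma$ and $c_*=3[\sigma(\sigma-1)z_*^2/4]^{2/3}$.

We write $\langle\cdot\rangle$ for the average over neurons. As in [4], $z=\langle x\rangle$ is the mean activity and $y=x-z\mathbf 1$ is the vector of fluctuations.

**Theorem 1.** *Under the assumptions above, let $N=(n/\mu^4)^{1/3}$.*

*(a) If $N/\log n\to\infty$, then*
$$p_n=\exp[-(c_*+o(1))N].$$
*Given that a stable equilibrium exists, with probability tending to one every stable equilibrium satisfies*
$$|z|=z_*+o(1),\qquad |y|^2/n=(w_*+o(1))\,n^{-1/3}\mu^{-2/3}.$$

*(b) If $N=O(\log n)$, then $p_n\ge n^{-C}$ for some $C$ and all large $n$.*

**Corollary 2.** *For large $n$, the stability exponent of $\xi$ is real and larger than $1/\sigma$ with probability at least $n^{-5}$. In case (a), the conditional probability of a stable equilibrium given this event is therefore at most $\exp[-(c_*+o(1))N]$.*

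Thus, for $\mu\ll n^{1/4}(\log n)^{-3/4}$, almost all the networks for which the reduced model predicts a stationary state have no stable equilibrium.

Below, $n$ is large, and $C,c$ denote positive constants independent of $n$ that may change from line to line.

## 3. REDUCTION TO TWO PARAMETERS

Let $\nu=\mu/\sigma$ and $K=J/\sigma$. For $x\in\mathbb R^n$ define
$$u=P\Phi(x),\quad a(x)=\nu\,m^tu,\quad v(x)=|u|^2/n,\quad D=\operatorname{diag}\Phi'(x),\quad \rho^2=\tfrac1n\operatorname{tr}D^2 .$$
Equilibria solve $Ku=x$, and the Jacobian is $KD-I$.

Let $\phi_{M,V}$ be the Gaussian density, on matrices with $n$ rows, with mean $M$ and independent rows of covariance $V$. The vector $Ku$ has density $\phi_{a(x)\mathbf 1,v(x)}$. We abbreviate its value at $x$ by $\phi(x)$.

On $\{u\ne0\}$ the field $Ku-x$ is smooth, Gaussian and nondegenerate. The Kac–Rice formula [14, Theorems 6.2 and 6.4, Proposition 6.5] gives
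$$\mathbb E\sum_{x:\,Ku=x,\ u\ne0}\chi(x,K)=\int\phi(x)\,\mathbb E_x\big[|\det(I-KD)|\,\chi(x,K)\big]\,dx. \tag{2}$$
Both sides define measures in $(x,K)$, so $\chi\ge0$ may be any Borel function. The subscript $x$ denotes conditioning on $Ku=x$. Under this conditioning,
$$K\overset{\rm law}{=}\frac{G\Pi}{\sqrt n}+R,\qquad R=\nu\,\mathbf 1m^t+\frac{(x-a(x)\mathbf 1)u^t}{|u|^2}, \tag{3}$$
where $\Pi$ is the orthogonal projection onto $\{\mathbf 1,u\}^\perp$.

The parameters of $\phi(x)$ depend on $x$ itself. The following version of the method of types lets us freeze them at polynomial cost.

**Lemma 3.** *Let $Y$ range over a Borel set $\Omega$ of matrices with $n$ rows and one or two columns. Let $M(Y)$ and $V(Y)$ be Borel maps, with $M(Y)$ in a fixed subspace of dimension at most two. Suppose that the least eigenvalue $v(Y)>0$ of $V(Y)$ satisfies, for some $B\ge1$,*
$$|Y|^2+|M(Y)|^2+\|V(Y)\|\le n^Bv(Y),\qquad|\log v(Y)|\le n^B .$$
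*Then, with $C=C(B)$,*
$$\int_\Omega\phi_{M(Y),V(Y)}(Y)\,dY\le n^C\sup_{M,V}\mathbb P\Big(Y\in\Omega,\ |M(Y)-M|\le\frac{\sqrt v}{n^2},\ \|V(Y)-V\|\le\frac v{n^2}\Big).$$
*On the right, $(M,V)$ runs over the values of the maps, $v$ is the least eigenvalue of $V$, and $Y$ has density $\phi_{M,V}$. In particular, the integral is at most $n^C$.*

*Proof.* Partition $\Omega$ according to $j=\lfloor\log v(Y)\rfloor$ and the grid cube of side $n^{-B-3}$ containing $(e^{-j/2}M(Y),e^{-j}V(Y))$. There are at most $n^C$ pieces. In each nonempty piece choose one value $(M,V)$. In the rescaled parameters, the gradient of $\log\phi_{M,V}(Y)$ is $O(n^B)$. Hence $\phi_{M(Y),V(Y)}(Y)\le2\phi_{M,V}(Y)$ on that piece. Now sum over the pieces. ∎

The following heuristic explains the rate and guides the proof. A synchronized equilibrium looks like $x=z_*\mathbf 1+\sqrt v\,g$, with $g$ standard Gaussian. Sustaining the mean requires $m^tg\approx\sigma z_*/(\mu\sqrt v)$, at a cost $\sigma^2z_*^2/(2\mu^2v)$ in log-probability. On the other hand, the curvature of $S$ moves the spectral edge $\rho$ of $KD$ to $1+\kappa v$. Moving it back to $1$ costs $n\kappa^2v^2$. For $v=w\sqrt{N/n}$ the two costs add up to $N\mathcal I(w)$.

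## 4. STABILITY EXPONENTS

We need to know when $\rho$ decides stability, with very small error probabilities and in spite of the large term $R$ in (3).

In this section $D$ is any diagonal matrix with entries $d_i\in(0,\sigma]$, and $\rho^2=\langle d^2\rangle$. For $k\ge1$, let $\mathcal A_k(D)$ be the class of random matrices
$$A=(G\Gamma/\sqrt n+R)D,$$
where $\Gamma$ and $R$ are real and deterministic, $\|\Gamma\|\le1$, $\|R\|\le n^k$, and both $I-\Gamma$ and $R$ have rank at most $k$. We put $f(s)=\det(I-A/s)$. All estimates are uniform in $D$, $\Gamma$ and $R$.

**Theorem 4.** *For every $k$ and $\Lambda$ there is $C$ with the following property. If $n\ge C$, $A\in\mathcal A_k(D)$ and $t=\rho-1\ge C\sqrt{\log n/n}$, then*
$$\mathbb P(\text{all eigenvalues of }A\text{ have real part}\le1)\le e^{-\Lambda nt^2}.$$

The proof combines an upper and a lower bound on $|f|$.

**Lemma 5.** *For fixed $k,p$ and all complex $s$ with $|s|\ge1$,*
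$$\|f(s)\|_{L^p}\le n^C\exp[n(\rho-|s|)_+^2].$$

*Proof.* We may take $p$ even. Suppose first that $\Gamma=I$ and $R=0$. We use the classical Grassmann duality for characteristic polynomials (see [15]; an exact formula for $p=2$ is in [11]).

Let half of $s_1,\dots,s_p$ equal $s$ and half equal $\bar s$. Then $|f(s)|^p$ is the Berezin integral of $\exp\sum_\alpha\bar\psi^\alpha(I-A/s_\alpha)\psi^\alpha$. Averaging over $G$ replaces the terms containing $A$ by
$$\frac1n\sum_{\alpha<\beta}\Big(\sum_i\bar\psi_i^\alpha\bar\psi_i^\beta\Big)\Big(\sum_j\frac{d_j^2}{s_\alpha s_\beta}\psi_j^\beta\psi_j^\alpha\Big).$$
Decouple these products with a $p\times p$ antisymmetric matrix $Q$ whose upper entries are independent complex Gaussians with $\mathbb E|Q_{\alpha\beta}|^2=1/n$. Integrating site by site gives
$$\mathbb E|f(s)|^p=\mathbb E_Q\prod_{i=1}^n\ \sum_{\mathcal S}|\operatorname{Pf}Q_{\mathcal S}|^2\prod_{\alpha\in\mathcal S}\frac{d_i}{s_\alpha},$$
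where $\mathcal S$ runs over the subsets of $\{1,\dots,p\}$ of even size.

Let $q_1,\dots,q_{p/2}$ be the eigenvalues of $QQ^*$, each of which is double. The unitary normal form of $Q$ gives $\sum_{\mathcal S}\lambda^{|\mathcal S|}|\operatorname{Pf}Q_{\mathcal S}|^2=\prod_j(1+\lambda^2q_j)$. With $r=\rho/|s|$, the arithmetic–geometric mean inequality therefore yields
$$\mathbb E|f(s)|^p\le(n/\pi)^{p(p-1)/2}\int\prod_{j}\big[(1+r^2q_j)e^{-q_j}\big]^n\,dQ .$$
For $q\ge0$ we have $(1+r^2q)e^{-q}\le e^{2(r-1)_+^2}$. Apply this to $n-1$ of the $n$ powers. The remaining integral is bounded, which proves the lemma in this case.

In general, put $G_\theta=G(I-\theta(I-\Gamma))+\theta\sqrt nR$ and $f_\theta=\det(I-G_\theta D/(s\sqrt n))$. Then $f_1=f(s)$, and $f_\theta$ is a polynomial in $\theta$ of degree at most $2k$. For $0\le\theta\le n^{-k-1}$, the mean and covariance of $G_\theta$ differ from those of $G$ by $o(1)$ in Hilbert–Schmidt norm. The relative density is thus bounded in $L^2$, so $\|f_\theta\|_{L^p}\le C\|f_0\|_{L^{2p}}$. Lagrange interpolation at $2k+1$ equally spaced points of this interval gives $\|f_1\|_{L^p}\le n^C\|f_0\|_{L^{2p}}$. ∎

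We also need a crude invertibility estimate. If $1\le s\le4\sigma$ and $|\det(I-RD/s)|\ge n^{-k-1}$, then
$$\mathbb P\big(\|G\|\le2n,\ \|(s-A)^{-1}\|\le e^{2n^4}\big)\ge1-e^{-n^2}. \tag{4}$$
Indeed, $\mathbb Ef(s)=\det(I-RD/s)$ because the rows of $A$ are independent. The Carbery–Wright inequality [16] states that a polynomial $F$ of degree at most $n$ in independent Gaussians satisfies $\mathbb P(|F|\le\alpha\|F\|_{L^2})\le Cn\alpha^{1/n}$. Hence $\mathbb P(|f(s)|\le e^{-n^4})\le Cne^{-n^3}$. Gaussian concentration of $\|G\|$ and the bound $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$ now give (4).

**Lemma 6.** *Let $1\le s_1<s_2\le4\sigma$ with $s_2-s_1\ge1/n$, and put $\Delta=(\rho^2-s_2^2)_+$. For fixed $k,L$ and all $\theta>0$,*
$$\mathbb P\Big(\max_{[s_1,s_2]}|f|\le\theta\Big)\le n^C(\omega^L+e^{-n^2}),\qquad\omega=\theta\,e^{-n\Delta^2/(4\sigma^4)}.$$

*Proof.* We may assume $\omega\le1$. Let $\beta_k$ be the supremum of this probability over $\mathcal A_k(D)$. It suffices to prove
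$$\beta_k\le2e^{-n^2}+n^C\omega\,\beta_{k+1} \tag{5}$$
and iterate $L$ times.

Choose $s\in[s_1,s_2]$ at distance at least $1/(2(k+1)n)$ from the at most $k$ nonzero eigenvalues of $RD$. Then $|\det(I-RD/s)|\ge n^{-k-1}$. Let $H$ be an independent standard Gaussian vector, and define
$$X=(s-A)^{-1}H,\quad q=\Gamma DX,\quad Y=(s-RD)X=\frac{Gq}{\sqrt n}+H,\quad v=1+\frac{|q|^2}n .$$
Note that $X$, $q$ and $v$ are deterministic functions of $Y$. By (4), except with probability $2e^{-n^2}$, the vector $Y$ lies in
$$\Omega=\{|Y|\le4n\sqrt v,\ \log v\le n^5\}.$$

Changing variables from $H$ to $Y$, the joint law of $(Y,G)$ is
$$\frac{|f(s)|\,\phi_{0,1}(Y-Gq/\sqrt n)}{|\det(I-RD/s)|}\,dY\,\mathbb P(dG)=\frac{|f(s)|\,\phi_{0,v(Y)}(Y)}{|\det(I-RD/s)|}\,dY\,\mathbb P_Y(dG).$$
By Gaussian regression, $\mathbb P_Y$ is the law of
$$G\big(I-qq^t/(nv)\big)^{1/2}+Yq^t/(\sqrt n\,v).$$
This multiplies $\Gamma$ by a contraction that differs from $I$ in rank at most one. It adds to $R$ the term $Yq^t\Gamma/(nv)$, which has rank at most one and norm at most $4\sqrt n$ on $\Omega$. So $A\in\mathcal A_{k+1}(D)$ under $\mathbb P_Y$. Since $|f(s)|\le\theta$ on the event considered, its probability is at most
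$$2e^{-n^2}+n^{k+1}\theta\,\beta_{k+1}\int_\Omega\phi_{0,v(Y)}(Y)\,dY .$$

Let $\Pi'$ project onto the orthogonal complement of the ranges of $I-\Gamma$ and $DR$. Its corank is at most $2k$. Since $sX=Y+RDX$, we have $s\Pi'q=\Pi'DY$, and so $|\Pi'DY|^2\le ns_2^2v(Y)$. By Lemma 3 the last integral is at most $n^C\,\mathbb P(|\Pi'Dg|^2\le ns_2^2+1)$, with $g$ standard Gaussian. For $\lambda\ge0$,
$$\mathbb Ee^{-\lambda|\Pi'Dg|^2/2}\le\exp\big[-\tfrac\lambda2(n\rho^2-2k\sigma^2)+\tfrac14\lambda^2n\sigma^4\big].$$
The choice $\lambda=\Delta/\sigma^4$ bounds that probability by $Ce^{-n\Delta^2/(4\sigma^4)}$. This proves (5). ∎

*Proof of Theorem 4.* On the rectangle $\mathcal W=\{1/8<\Re\zeta<5,\ |\Im\zeta|<1\}$, set
$$U(\zeta)=\frac{\log|f(1+t\zeta)|}{nt^2}.$$
Fix $\alpha\in(0,1)$. We claim that, except with probability $e^{-\Lambda nt^2}$,
$$\sup_{\mathcal W}U\le2,\quad\sup_{\mathcal W\cap\{\Re\zeta>2\}}U\le\alpha,\quad\max_{[3,4]}U\ge-\alpha,\quad\max_{[1/4,1/2]}U\ge\frac1{8\sigma^4}. \tag{6}$$
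For the first two bounds, use the submean inequality for $|f|^p$ on $\zeta$-discs of radius $1/8$. Lemma 5 and Markov's inequality then bound the failure probability by $n^Ce^{-p\alpha nt^2}$. The last two bounds follow from Lemma 6, with $\Delta\ge t$ for the last one. Taking $p$, $L$ and then the constant in the theorem large proves the claim.

If no eigenvalue has real part above $1$, then $U$ is harmonic on $\mathcal W$. But for $\alpha$ small, depending only on $\sigma$, no harmonic function satisfies (6). Otherwise, let $\alpha\to0$ and use Harnack's inequality to extract a locally uniform limit. The limit is nonpositive for $\Re\zeta>2$ and vanishes at a point of $[3,4]$. By the maximum principle and unique continuation it vanishes on $\mathcal W$. This contradicts the last bound in (6). ∎

When $\rho<1$ we need an estimate in the opposite direction. For independent entries, the location of the spectral radius is known from [17]. We give a direct proof of the version we use.

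**Lemma 7.** *Let $A_0=G\Pi D/\sqrt n$, where $\Pi$ is an orthogonal projection of corank two. Suppose that $\rho^2\le1-3t$, with $t>0$ and $nt^2/\log n\to\infty$. Fix real unit vectors $\ell,h$. With probability $1-o(1)$, we have $|\det(I-A_0)|\ge n^{-C}$ and, for all $|s|\ge1$,*
$$\|(s-A_0)^{-1}\|\le n^2,\qquad|\ell^t(s-A_0)^{-1}A_0h|\le C\sqrt{\frac{\log n}{nt}} .$$

*Proof.* Fix $s$ with $1\le|s|\le4\sigma$, and identify $\mathbb C^n$ with real matrices with two columns. Let $H\in\mathbb C^n$ be an independent Gaussian vector with density $\phi_{0,n^{-20}I}$. Put
$$X=(s-A_0)^{-1}(h+H),\qquad Y=sX-h=A_0X+H .$$
The real Jacobian of $Y\mapsto H$ is $|f(s)|^2$. So for every Borel set $\Omega\subset\{|Y|\le n^3\}$,
$$\mathbb E\big[|f(s)|^{-2}1_{Y\in\Omega}\big]=\int_\Omega\phi_{0,V(Y)}(Y)\,dY,\qquad V(Y)=n^{-20}I+\tfrac1nW^tW, \tag{7}$$
where $W=\Pi D(Y+h)/s$. Lemma 3 applies to this integral.

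Freeze $V$, put $\omega^2=n\operatorname{tr}V$, and fix a large $\Lambda$. Gaussian tail bounds give, except with probability $n^{-\Lambda}$,
$$|DY|^2\le(1-2t)\omega^2,\quad|Y|\le2\omega,\quad|\ell^tY|+|h^tD^2Y|\le C_\Lambda\,\omega\sqrt{\log n/n}.$$
The closeness of $V(Y)$ to $V$ then implies
$$(1-n^{-2})\omega^2\le2n^{-19}+|D(Y+h)|^2\le2n^{-19}+(1-2t)\omega^2+t\omega+\sigma^2 .$$
Hence $\omega^2\le(\sigma^2+1)/t$, and after enlarging $C_\Lambda$,
$$|Y|\le\sqrt n,\qquad|\ell^tY|\le C_\Lambda\sqrt{\log n/(nt)}. \tag{8}$$
Take for $\Omega$ the set where $|Y|\le n^3$ and (8) fails. Then (7) is at most $n^{C-\Lambda}$. By Cauchy–Schwarz and Lemma 5, $\mathbb P(Y\in\Omega)\le n^{C-\Lambda/2}$, with $C$ independent of $\Lambda$.

Apply this to $h$ and to all coordinate vectors, at every point of an $n^{-10}$-net of the annulus that includes $s=1$. We may also assume $|H|\le n^{-9}$ and $\|A_0\|\le3\sigma$. At a net point where the resolvent norm is at most $2n^2$, we have $|Y|\le n^3$ and $|Y-(s-A_0)^{-1}A_0h|\le n^{-6}$. So (8) holds there, and its application to the coordinate vectors shows that the resolvent norm is at most $2n$.

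The resolvent norm is at most $1$ for $|s|\ge4\sigma$. If it exceeded $n^2$ somewhere in the annulus, it would equal $n^2$ at some point. At a neighboring net point it would then lie in $[n^2/2,2n^2]$, which we have excluded. The bound on $\ell^t(s-A_0)^{-1}A_0h$ extends to the annulus by the resolvent identity, and beyond it by the maximum principle. Finally, (7) at $s=1$ with $\Omega=\{|Y|\le n^3\}$ is at most $n^C$. Markov's inequality gives the bound on the determinant. ∎

## 5. RARITY OF STATIONARY STATES

We prove the upper bound in Theorem 1(a). Put $\delta=\sqrt{N/n}=n^{-1/3}\mu^{-2/3}$, so that $\mu^{-2}=N\delta$. Since $N\le n^{1-\eta}$, events of probability $e^{-cn}$ are negligible.

**Discarding unstable regions.** We have $J\in\mathcal A_k(\sigma I)$ for some fixed $k$. By Theorem 4, the origin is stable only with negligible probability.

Since $\det(I-\mu\mathbf 1m^t)=1$, estimate (4) applies to $J$ at $s=1$. On the event in (4), a nonzero equilibrium satisfies $|x|\le\|K\||u|\le n^C\sqrt{v(x)}$. It also satisfies $(I-J)x=J(S(x)-x)$. As $|S(x)-x|\le C|x|^2$, this forces $|x|\ge e^{-3n^4}$. We may therefore restrict (2) to
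$$\Omega=\{|x|^2\le n^Cv(x),\ v(x)\ge e^{-n^5}\}.$$
On $\Omega$, Lemma 3 applies to $\phi$. Also, the conditioned matrix $KD$ belongs to $\mathcal A_k(D)$ for a fixed $k$.

Fix $\alpha>0$. Where $t=\rho-1\ge\alpha\delta$, Cauchy–Schwarz, Lemma 5 and Theorem 4 give
$$\mathbb E_x\big[|\det(I-KD)|1_{\rm stable}\big]\le n^Ce^{(1-\Lambda/2)nt^2}\le e^{-N/\alpha}$$
for a suitable $\Lambda$. Elsewhere, Lemma 5 bounds this expectation by $n^Ce^{\alpha^2N}$. Let $\alpha\to0$ slowly and apply Lemma 3. Up to terms of size $e^{-N/o(1)}$,
$$p_n\le e^{o(N)}\sup_{a,v}\mathbb P(\mathcal E_{a,v}). \tag{9}$$
Here $x=a\mathbf 1+\sqrt v\,g$ with $g$ standard Gaussian, $v$ is bounded, and $\mathcal E_{a,v}$ is the event
$$|a(x)-a|\le n^{-2}\sqrt v,\qquad|v(x)/v-1|\le n^{-2},\qquad\rho(x)\le1+o(\delta).$$

**Locating the parameters.** Define
$$h(r)=\frac{\Phi(a+\sqrt v\,r)-\mathbb E\Phi(a+\sqrt v\,g_1)}{\sqrt v},\qquad F=h^2-h'^2 .$$
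The function $h$ is centered and $\sigma$-Lipschitz. So $h(g_i)$, $h(g_i)^2$ and $F(g_i)$ have exponential tails, uniformly in $a$ and $v$. On $\mathcal E_{a,v}$,
$$\langle h^2\rangle-\langle h\rangle^2=1+O(n^{-2}),\qquad\langle F\rangle\ge-o(\delta),\qquad m^th(g)=\frac{\sigma(a+o(1))}{\mu\sqrt v}. \tag{10}$$
Let $h_j$ be the coefficients of $h$ in the orthonormal Hermite basis. Then $-\mathbb EF$ is the deficit in the Gaussian Poincaré inequality:
$$\mathcal D:=-\mathbb EF=\sum_{j\ge2}(j-1)h_j^2\ge\tfrac12(\mathbb Eh'')^2. \tag{11}$$

Consider any sequence $(a,v)$. After passing to a subsequence, $a$, $v$ and $\mathbb Eh^2$ converge in the extended line, and $v/\delta\to w\in[0,\infty]$.

If $\mathbb Eh^2\not\to1$, the first condition in (10) has probability at most $e^{-cn}$ by Bernstein's inequality. This covers the case $|a|\to\infty$. If $a$ stays bounded and $\lim v>0$, the limit of $h$ is not affine. Then $\mathcal D\ge c$, and the second condition has probability at most $e^{-cn}$.

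It remains to treat $v\to0$ and $\Phi'(a)\to1$. By symmetry we may suppose $a\to z_*$.

**The two costs.** Now $h(r)\to r$ and $h'(r)\to1$, so $\operatorname{Var}h\to1$ and $\operatorname{Var}F\to2$. By (11), $\mathcal D\ge(2\kappa+o(1))v$. For fixed $\lambda_1,\lambda_2\ge0$, let
$$\Xi=\lambda_1\delta\sum_i(F(g_i)+\mathcal D)+\lambda_2\sqrt N\sum_im_ih(g_i).$$
Both $\delta$ and $\sqrt N\max_i|m_i|$ tend to zero, and $\sum_i m_i=0$. Expanding each Laplace transform to second order gives
$$\log\mathbb Ee^{\Xi}=(\lambda_1^2+\lambda_2^2/2+o(1))N .$$
By (10), on $\mathcal E_{a,v}$ we have
$$\Xi/N\ge\lambda_1(2\kappa+o(1))\,v/\delta+\lambda_2(\sigma z_*+o(1))\sqrt{\delta/v}-o(1).$$
Markov's inequality and optimization over $\lambda_1,\lambda_2$ yield
$$\limsup N^{-1}\log\mathbb P(\mathcal E_{a,v})\le-\mathcal I(w),$$
with $\mathcal I(0)=\mathcal I(\infty)=\infty$. By (9), $p_n\le e^{-(c_*+o(1))N}$.

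To locate the equilibria, fix $\beta>0$ and count only those with $\big||z|-z_*\big|>\beta$ or $\big||y|^2/(n\delta)-w_*\big|>\beta$. If $|a|\to z_*$ and $|w-w_*|\le\beta/2$, this extra condition forces a deviation of $\langle g\rangle$ or $\langle g^2\rangle$ bounded away from zero. That has probability at most $e^{-cn}$. The rate for these equilibria is thus at least $\inf_{|w-w_*|\ge\beta/2}\mathcal I(w)>c_*$. The conditional statement in Theorem 1(a) will therefore follow from the lower bound.

## 6. EXISTENCE OF STATIONARY STATES

We prove that
$$p_n\ge e^{-(c_*+o(1))\bar N}\quad\text{whenever }\ N\le\bar N\le n^{1-\eta}\ \text{ and }\ \bar N/\log n\to\infty. \tag{12}$$
Taking $\bar N=N$ completes Theorem 1(a). If (b) failed, we could choose $\bar N\le\log^2n$ with $\log n\ll\bar N\ll-\log p_n$ along a subsequence, contradicting (12).

Fix $\alpha>0$, and now set
$$\delta=\sqrt{\bar N/n},\qquad\gamma=\sigma z_*\sqrt{\bar N/w_*},\qquad\varepsilon_0=\frac{z_*}{\nu\gamma},\qquad\tau=(\kappa w_*+2\alpha)\delta .$$
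Then $n^{-C}\le\varepsilon_0^2=w_*/(\mu^2\bar N)\le w_*\delta$, and $\delta\le n^{-\eta/2}$. Fix an integer $j_0$ with $n\varepsilon_0^{j_0}\to0$.

**Candidate states.** Let $\mathsf m_j$ be the standard Gaussian moments. Let $\mathcal T$ be the set of $g\in\mathbb R^n$ such that
$$\max_i|g_i|\le\log n,\qquad|m^tg-\gamma|\le\sqrt\gamma,\qquad|m^tg^j|\le C\gamma\quad(j\le j_0),$$
$$|\langle g^j\rangle-(1+\tau)^j\mathsf m_j|\le\delta(\gamma^{-1/2}+\delta^{1/2})\quad(j\le4).$$

If $g'$ is standard Gaussian, then $g=(1+\tau)g'+\gamma m$ lies in $\mathcal T$ with probability $1-o(1)$. To see this, expand in $\gamma m_i=o(1)$ and use $\sum_i m_i=0$. This gives $\mathbb E\,m^tg^j=O(\gamma)$ and $\mathbb E\langle g^j\rangle=(1+\tau)^j\mathsf m_j+O(\delta^2)$. The corresponding variances are $O(1)$ and $O(1/n)$.

The log-likelihood ratio of this law to the standard one equals
$$-n\log(1+\tau)+\tfrac12(|g|^2-|g'|^2)=n\tau^2+\tfrac12\gamma^2+o(\bar N)$$
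with probability $1-o(1)$ under the tilted law. Hence
$$\int_{\mathcal T}\phi_{0,1}\ge\exp\Big[-\Big((\kappa w_*+2\alpha)^2+\frac{\sigma^2z_*^2}{2w_*}+o(1)\Big)\bar N\Big]. \tag{13}$$

Take $g\in\mathcal T$ and $x=a\mathbf 1+\varepsilon g$. Let $(a,\varepsilon)$ range over the rectangle $|a-z_*|\le c$, $\varepsilon_0/2\le\varepsilon\le2\varepsilon_0$, with $c$ small. Write $b_j=\Phi^{(j)}(a)$. Taylor's formula gives, uniformly,
$$\begin{aligned}v(x)/\varepsilon^2&=b_1^2(1+2\tau)+\varepsilon^2(b_2^2/2+b_1b_3)+o(\delta),\\ \rho(x)^2&=b_1^2+\varepsilon^2(b_2^2+b_1b_3)+o(\delta),\\ a(x)&=z_*b_1\,\varepsilon/\varepsilon_0+o(1).\end{aligned} \tag{14}$$
For the last line we expand to order $j_0$.

The function $v(x)/\varepsilon^2-1$ has opposite signs on the edges $a=z_*\pm c$. The function $a(x)-a$ has opposite signs on the other two edges. By the Poincaré–Miranda theorem, they have a common zero.

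Let $\mathcal G$ be the set of $x$ for which $(a(x),\sqrt{v(x)})$ lies in the rectangle and
$$g(x):=\frac{x-a(x)\mathbf 1}{\sqrt{v(x)}}\in\mathcal T .$$
We have just shown that $x\mapsto g(x)$ maps $\mathcal G$ onto $\mathcal T$. Its derivative is $v^{-1/2}(I-\mathbf 1\nabla a^t-g\,\nabla(\sqrt v)^t)$, whose determinant is at most $n^Cv^{-n/2}$ in absolute value. The area formula gives
$$\int_{\mathcal G}\phi(x)\,dx\ge n^{-C}\int_{\mathcal T}\phi_{0,1}. \tag{15}$$
Moreover, (14) shows that uniformly on $\mathcal G$ we have $a\to z_*$, $\varepsilon/\varepsilon_0\to1$ and
$$\rho^2=1-2\tau+2\kappa\varepsilon_0^2+o(\delta)\le1-3\alpha\delta .$$

**Stability.** The bound on $\rho$ does not exclude outlying eigenvalues created by the structure, as in [3]. Fix $x\in\mathcal G$. By (3), the conditioned matrix is
$$KD=A_0+r_1\ell_1^t+r_2\ell_2^t,\qquad r_1=\mathbf 1,\quad r_2=\varepsilon g,\quad\ell_1=\nu Dm,\quad\ell_2=\frac{Du}{n\varepsilon^2}.$$
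Lemma 7 applies to $A_0=G\Pi D/\sqrt n$ with $t=\alpha\delta$. On its event, for $|s|\ge1$,
$$\det(s-KD)=s^{-2}\det(s-A_0)\det\big(s-T-E(s)\big), \tag{16}$$
where $T_{ij}=\ell_i^tr_j$ and $E_{ij}(s)=\ell_i^t(s-A_0)^{-1}A_0r_j$. The expansions used for (14), together with $\nu\varepsilon\gamma\to z_*$, give
$$T=\begin{pmatrix}\nu\,m^t\Phi'(x)&\nu\varepsilon\,m^t(g\Phi'(x))\\ \langle u\Phi'(x)\rangle/\varepsilon^2&\langle ug\Phi'(x)\rangle/\varepsilon\end{pmatrix}\longrightarrow\begin{pmatrix}z_*b&z_*\\b&1\end{pmatrix}.$$
The limit has eigenvalues $0$ and $1+z_*b<1$.

Balance makes $E$ small. Coordinatewise,
$$Dr_1=b_1+\frac{b_2}{b_1}(\Phi(x)-b_0)+O(\varepsilon^2g^2),\qquad Dr_2=\Phi(x)-b_0+O(\varepsilon^2g^2).$$
Since $\Pi$ annihilates $\mathbf 1$ and $\Phi(x)$, we get $|\Pi Dr_j|\le C\varepsilon^2\sqrt n$. Also $A_0r_j=A_0D^{-1}\Pi Dr_j$ and $\|D^{-1}\|\le2$. Finally, $|\ell_1|\le\mu$ and $|\ell_2|\le\sigma/(\varepsilon\sqrt n)\le C\mu$. Lemma 7 therefore gives, with probability $1-o(1)$,
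$$\sup_{|s|\ge1}\|E(s)\|\le C\mu\varepsilon^2\sqrt{\frac{\log n}{\alpha\delta}}\le C_\alpha\frac{\sqrt{\log n}}{\gamma}\longrightarrow0 .$$
So $(s-T-E(s))^{-1}$ is uniformly bounded on $\Re s\ge1$, and $KD$ has no eigenvalue there.

Call an equilibrium *good* if $KD$ has no eigenvalue with $\Re s\ge1$ and the four quantities
$$\|K\|,\qquad\|(I-KD)^{-1}\|,\qquad|\det(I-KD)|,\qquad|\det(I-KD)|^{-1}$$
are at most $n^{C_0}$. The first is controlled by (3), the second by Lemma 7 and the Woodbury formula, the third by Lemma 5, and the fourth by Lemma 7 and (16). For $C_0$ large, we conclude that $\mathbb P_x(x\text{ is good})\ge1/2$ on $\mathcal G$.

**From the mean number to the probability.** Put $C_1=3C_0+2$. By the pigeonhole principle there is a Borel set $\mathcal G'\subset\mathcal G$ on which $\langle x\rangle$ varies by at most $n^{-C_1}$, and for which $\int_{\mathcal G'}\phi\ge n^{-C}\int_{\mathcal G}\phi$. Let $Z$ count the good equilibria in $\mathcal G'$. By (2),
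$$\mathbb EZ\ge\tfrac12n^{-C_0}\int_{\mathcal G'}\phi. \tag{17}$$

Let $x\ne x'$ be two such equilibria. The identity
$$(I-KD)(x'-x)=K\big[\Phi(x')-\Phi(x)-D(x'-x)\big]$$
implies $|x'-x|\ge cn^{-2C_0}$. Write $u(x')=\lambda u(x)+u_\perp$ with $u_\perp\perp u(x)$. Then $|\lambda|\le4$ and $x'=\lambda x+Ku_\perp$.

Suppose $|u_\perp|\le n^{-C_1}$. Averaging the last equation over neurons and using $\langle x\rangle\to z_*$ gives $|\lambda-1|\le Cn^{C_0-C_1}$. Then $|x'-x|\le Cn^{C_0+1/2-C_1}$, a contradiction. Thus $|u_\perp|>n^{-C_1}$.

On the set of pairs satisfying this last inequality, the field $(Ku(x)-x,Ku(x')-x')$ is nondegenerate. Its density at zero is $\phi(x)\phi_{M',v'}(x')$, where
$$M'=\lambda x+\nu(m^tu_\perp)\mathbf 1,\qquad v'=|u_\perp|^2/n .$$
For fixed $x$, the mean $M'$ lies in the span of $x$ and $\mathbf 1$. Lemma 3 therefore bounds the integral of $\phi_{M',v'}(x')$ over these $x'\in\mathcal G'$ by $n^C$. For good equilibria, both Jacobian determinants are at most $n^{C_0}$. The Kac–Rice formula for pairs and (17) now give
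$$\mathbb EZ(Z-1)\le n^C\int_{\mathcal G'}\phi\le n^{C}\,\mathbb EZ .$$
Hence $p_n\ge(\mathbb EZ)^2/\mathbb EZ^2\ge n^{-C}\mathbb EZ$. Combining (13), (15) and (17), and letting $\alpha\to0$, proves (12) and Theorem 1. ∎

*Proof of Corollary 2.* The nonzero eigenvalues of $\sqrt n\,\xi$ are those of a $d\times d$ matrix of independent standard Gaussians, with $d=n-1$. We use two consequences of the exact eigenvalue densities in [18, 19]:

- The mean density of real eigenvalues at $\lambda\ge\sqrt d$ is at least $\lambda^{d-1}e^{-\lambda^2/2}/(2^{d/2+1}\Gamma(d/2))$.
- The mean density of nonreal eigenvalues is at most $\pi^{-1}e^{-|\lambda|^2}\sum_{j\le d-2}|\lambda|^{2j}/j!$.

Put $r=\sqrt d+\sqrt{3\log n}$. By Stirling's formula, the mean number of real eigenvalues above $r$ is at least $n^{-3+o(1)}$. So one exists with probability at least $n^{-4+o(1)}$. By the Chernoff bound for Poisson variables, the mean number of nonreal eigenvalues of modulus above $r$ is at most $n^{-11/2+o(1)}$. The difference of these two bounds exceeds $n^{-5}$, and $r/\sqrt n>1/\sigma$. The conditional bound follows from Theorem 1(a), since $\log n=o(N)$. ∎

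## 7. DISCUSSION

A synchronized stationary state needs its fluctuations, because they alone sustain the mean activity. The same fluctuations spread the gains $S'(x_i)$ and destabilize the state. A model that is linear in $y$ retains only the first effect. Their competition produces the exponent $1/3$ and the crossover at $\mu\asymp n^{1/4}(\log n)^{-3/4}$, where $p_n$ changes from polynomial to faster than polynomial decay. This scale grows very slowly, which is consistent with the regular states seen for $n=1000$ in [4].

The states that survive below the crossover are unusually well synchronized. For a typical projection of the leading eigenvector on $m$, the reduced model gives a variance of order $\mu^{-2}$. Theorem 1 gives $w_*\mu^{-2}/N$.

Our proofs use Gaussian weights of equal variance, and concern equilibria only. Above the crossover we prove a polynomial lower bound, but do not show that the leading eigenvalue decides stability. It is natural to expect that the synchronized oscillations of [4] also require $\mu$ to grow like $n^{1/4}$, up to logarithms. We leave this question open.
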